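\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Breaking Symmetry with Few Ordering Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A group of symmetries can be broken by posting one ordering constraint for each of its elements. We ask how many of these constraints are needed if we may choose the ordering, provided that we can convert efficiently between assignments and their positions. For some abelian groups, every ordering produced by a branching heuristic needs exponentially many. This includes the lexicographical and reflected Gray code orderings. By contrast, for every group that permutes $n$ variables, we give a randomized construction of an ordering under which, with high probability, at most $n-1$ constraints break all symmetry. The conversions take quasipolynomial time, and polynomial time if the group is solvable. For row and column symmetry, two constraints suffice, again with quasipolynomial conversions. Finally, we prove that graphs have a polynomial time canonical form iff some ordering with polynomial conversions lets us find the smallest row and column permutation of a 0/1 matrix in polynomial time. This ordering can even be required to change one bit at each step.
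\end{abstract}

\section{Introduction}

Many constraint problems are symmetric. In a roster, for instance, two workers with the same skills can exchange their schedules. A standard remedy is to fix a total ordering $\preceq$ on assignments and to post $X\preceq\sigma(X)$ for each symmetry $\sigma$ \cite{cglr}. As there can be exponentially many symmetries, these constraints are often posted only for generators of the group \cite{cglr,asm}. Ordering the adjacent rows and columns of a matrix is an example \cite{flener}. With the lexicographical ordering, this can leave symmetric solutions. Katsirelos, Narodytska and Walsh showed that it does so for every irredundant generating set of the cyclic group of order four \cite{knw}. Luks and Roy showed that the natural Lex-Leader formula can have exponentially many essential clauses, even for abelian groups \cite{lr}.

Narodytska and Walsh \cite{nw} studied other orderings, such as the reflected Gray code. They call an ordering \emph{simple} if we can convert between assignments and their positions in polynomial time. A simple ordering is thus the lexicographical ordering after an efficient and efficiently invertible reformulation. They proved that, for each simple ordering, some group of bijections on assignments is NP-hard to break. They also conjectured that row and column symmetry remains intractable under simple orderings other than those they examined.

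Their method keeps one constraint for each symmetry. We ask whether a change of ordering can reduce the \emph{number} of constraints. In particular, given a group, is there a simple ordering under which generators alone break all symmetry?

Our answer has two parts. First, this cannot be achieved in general by choosing variable and value orderings, even dynamically. For some abelian groups, all such orderings need exponentially many constraints. Second, it can be achieved if the conversions may call a canonization algorithm. For any group of variable symmetries, we draw at random an ordering under which at most $n-1$ constraints are complete with high probability. Known canonization algorithms make the conversions polynomial for solvable groups and quasipolynomial for all groups. For row and column symmetry, two constraints are enough.

The closest positive results that we know select representatives by other means. Luks and Roy construct small Lex-Leader formulas for abelian groups after reordering the variables \cite{lr}. Anders, Brenner and Rattan use canonical forms to obtain complete symmetry breaking circuits of quasipolynomial size for all permutation groups \cite{abr}. Neither result makes a few constraints of the form $X\preceq\sigma(X)$ complete. That is not hard if we only need to \emph{compare} assignments, since we can compare their distances from the canonical form. The difficulty lies in computing positions. We therefore show how to number an exponentially large forest of assignments so that parents precede children, while inspecting only a small part of it.

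We end by returning to the conjecture in \cite{nw}. Suppose we read it as saying that no simple ordering lets us find the smallest symmetric matrix in polynomial time. We prove that it then holds iff graphs have no polynomial time canonical form. This remains true if we allow only orderings that change one bit at each step.

\section{Background}

We have $n$ variables with domain $\{0,\ldots,d-1\}$, where $d\geq2$. A \emph{symmetry} consists of a permutation $\alpha$ of the variables and a permutation $\theta$ of the values. It maps $X_i=v$ to $X_{\alpha(i)}=\theta(v)$. It is a \emph{variable symmetry} if $\theta$ is the identity. A group $\Sigma$ of symmetries partitions the $d^n$ complete assignments into \emph{classes}.

Let $\Pi\subseteq\Sigma$. The smallest member of each class satisfies the constraints
\[
X\preceq\sigma(X)\qquad(\sigma\in\Pi),
\]
so these constraints are always sound. We say that $\Pi$ is \emph{complete under} $\preceq$ if no other assignment satisfies them. They then leave exactly one solution in each class of solutions, for every problem with these symmetries. Completeness requires the group $\langle\Pi\rangle$ generated by $\Pi$ to have the same classes as $\Sigma$, because the smallest member of each class of $\langle\Pi\rangle$ survives.

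\emph{Ranking} computes the position of an assignment, and \emph{unranking} computes the assignment at a position. Positions start at 0. A family of orderings is \emph{simple} if both take deterministic polynomial time \cite{nw}. We call it \emph{quasi-simple} if both take deterministic time $\exp((\log(n+d))^{O(1)})$. When an ordering depends on data, such as generators or a string drawn once at random, both algorithms are given these data. We call the data the \emph{description} of the ordering.

A \emph{canonical form} is a map $c$ that sends all members of each class to one member of that class. A \emph{canonizer} takes an assignment $A$ and returns $c(A)$, a symmetry mapping $A$ to $c(A)$, and generators for the stabilizer of $A$. We can regard an assignment as a 0/1 string indexed by variable-value pairs. Algorithms for string canonization and string isomorphism then give a canonizer that takes quasipolynomial time for all groups \cite{b16,b19}, and one that takes polynomial time for solvable groups \cite{luks,bl}.

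Number the variables and values together as the \emph{points} $1,\ldots,\nu$, where $\nu=n+d$. Let $\Sigma_i$ be the subgroup that fixes each of $1,\ldots,i$. Thus $\Sigma_0=\Sigma$ and $\Sigma_\nu$ is trivial. The Schreier--Sims method finds generators for these subgroups in polynomial time. It also decides whether a given coset contains an element fixing a given list of points \cite{seress}.

A \emph{word} over $\Pi$ is a sequence of elements of $\Pi$, applied first letter first. Inverses are not allowed. A \emph{word table} for $\Pi$ has an entry for each point $i$ and each point $j$ in the orbit of $i$ under $\Sigma_{i-1}$. This entry is a word whose product lies in $\Sigma_{i-1}$ and maps $j$ to $i$. The \emph{length} of the table is the length of its longest word. Every generating set has a word table.

\section{Orderings from Branching Heuristics}

Consider a complete search tree over 0/1 variables. Each internal node selects an unassigned variable and an order for its two values. These choices may depend arbitrarily on the node. Reading the leaves from left to right gives a \emph{branching ordering}. The lexicographical ordering, the reflected Gray code and their reverses are branching orderings, for any linearization of the variables. In particular, so is Snake-Lex.

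We show that all branching orderings can be exponentially worse than a simple ordering. As in \cite{lr}, the hard groups are elementary abelian.

\begin{proposition}\label{p:lower}
For every sufficiently large even $n$, there is an abelian group of variable symmetries on $n$ Boolean variables such that:
\begin{enumerate}
\item[(a)] under every branching ordering, a complete set has $2^{\Omega(n)}$ elements;
\item[(b)] under some simple ordering, a set of at most $n/4$ generators is complete.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $n=2k$. Choose a subspace $C\subseteq\mathbb F_2^k$ of dimension $\lfloor k/2\rfloor$ such that every nonzero vector in $C$ or $C^\perp$ has weight greater than $k/10$. This is possible for large $k$. Indeed, there are at most $2^{0.47k}$ vectors of weight at most $k/10$. For a random $C$, each nonzero one lies in $C\cup C^\perp$ with probability at most $2^{1-\lfloor k/2\rfloor}$.

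Divide the variables into $k$ pairs. A vector of $C$ acts by swapping the two variables of each pair in its support.

(a) Let $z=\lfloor k/10\rfloor$, and let $Z$ be any set of $z$ pairs. Let $O_Z$ consist of the assignments in which the pairs in $Z$ are $01$ or $10$ and all other pairs are $00$. No nonzero vector of $C^\perp$ is supported on $Z$, so $C$ projects onto $\mathbb F_2^Z$. Hence $O_Z$ is a class.

Let $A$ be its smallest member, and follow the branch leading to $A$. Let $i$ be the pair of $Z$ that stays wholly unassigned for longest. Consider the node at which a variable of this pair is first selected. Exactly two members of $O_Z$ lie below it, namely $A$ and the assignment $A'$ obtained from $A$ by swapping pair $i$. The leaves below a node are consecutive, so $A'$ is the second smallest member of $O_Z$. To eliminate $A'$, a complete set must contain a symmetry that maps $A'$ to $A$. The support of this vector meets $Z$ exactly once.

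Now draw the $z$ distinct elements of $Z$ at random. Any given $z-1$ of the draws all miss the support of a fixed nonzero vector of $C$ with probability at most $0.9^{z-1}$. One vector therefore serves at most a fraction $z\,0.9^{z-1}$ of the sets $Z$. A complete set has at least $(10/9)^{z-1}/z$ elements.

(b) Let $\Pi$ be a basis of $C$. Given $A$, let $Z$ be the set of pairs with unequal values, and let $v\in\mathbb F_2^Z$ record their first values. Build a basis of $\mathbb F_2^Z$ greedily, first from the restrictions of $\Pi$ to $Z$ and then from unit vectors. Write the coordinates of $v$ in this basis into the pairs of $Z$, using $01$ for 0 and $10$ for 1. Call the result $\mu(A)$. As $Z$ is unchanged, $\mu$ is a bijection that we can compute and invert in polynomial time.

Order assignments lexicographically by $\mu(A)$. A generator chosen for the basis flips just its own coordinate, so its constraint sets that coordinate to 0. The remaining coordinates are constant on the class. Hence only one member survives.\qed
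\end{proof}

\section{Breaking Symmetry with Generators}

Part (b) used coordinates that separate the class of an assignment from its place within the class. We do not know how to compute such coordinates for general groups, so we proceed differently. We first connect each class by a shallow tree whose edges are generators. We then construct an ordering in which parents precede children.

The first step adapts Sims' sifting procedure \cite{seress}.

\begin{lemma}\label{l:forest}
Suppose $\Pi$ has a word table of length $\ell$. There is a forest on the assignments with the following properties. Its trees are the classes, rooted at their canonical forms. The parent of a non-root $A$ is $\sigma(A)$ for some $\sigma\in\Pi$. Every depth is at most $\nu(\ell+1)$. Given the table and a canonizer as an oracle, we can compute the parent and children of an assignment in time polynomial in $\nu$, $\ell$ and $|\Pi|$.
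\end{lemma}

\begin{proof}
Let $h(A)$ be the least $j$ such that some element of $\Sigma_{\nu-j}$ maps $A$ to $c(A)$. The symmetries mapping $A$ to $c(A)$ form a coset supplied by the canonizer, so we can compute $h(A)$. We have $h(A)=0$ iff $A=c(A)$.

Suppose $h(A)>0$. Put $i=\nu-h(A)+1$, and choose $\tau\in\Sigma_{i-1}$ with $\tau(A)=c(A)$. Let $w$ be the table entry that lies in $\Sigma_{i-1}$ and maps $\tau^{-1}(i)$ to $i$. Then $\tau\circ w^{-1}$ lies in $\Sigma_i$ and maps $w(A)$ to $c(A)$. Hence $h(w(A))<h(A)$.

Let $U$ contain all suffixes of words in the table, including the empty word. Define
\[
\varphi(A)=\min_{u\in U}\ \bigl((\ell+1)\,h(u(A))+|u|\bigr).
\]
Then $0\leq\varphi(A)\leq\nu(\ell+1)$. If $A\neq c(A)$, the word $w$ gives a smaller value than the empty word. A minimizing word therefore has a first letter $\sigma$. Deleting this letter shows that $\varphi(\sigma(A))<\varphi(A)$.

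For $A\neq c(A)$, let the parent of $A$ be $\sigma(A)$ for the first $\sigma\in\Pi$ that decreases $\varphi$. Following parents reaches $c(A)$ within $\varphi(A)$ steps. We find the children of $A$ by testing $\sigma^{-1}(A)$ for each $\sigma\in\Pi$.\qed
\end{proof}

We cannot just sort the forest by depth, as we have no efficient way to count the assignments at each depth. We start instead from an invariant for which counting is easy. The \emph{level} of an assignment is $n$ minus the largest number of times that any value occurs in it. Symmetries preserve levels. Let $N_k$ be the size of level $k$. An assignment in level $k\geq1$ moves to level $k-1$ if we change one more entry to a most frequent value. Hence
\begin{equation}\label{e:growth}
N_0=d,\qquad N_k\leq nd\,N_{k-1}.
\end{equation}

The \emph{base ordering} sorts assignments by level and then lexicographically. It is simple. To see this, take a prefix in which each value $v$ occurs $a_v$ times and $r$ variables remain. The number of completions in which no value occurs more than $b$ times is $r!$ times the coefficient of $x^r$ in
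\[
\prod_v\ \sum_{0\leq j\leq b-a_v}x^j/j!.
\]
Taking differences counts the completions in each level. These counts let us rank and unrank one variable at a time.

The next lemma is the heart of the construction. Vertices with large subtrees are moved to the preceding level and sorted there by depth. To make them fit, we give them short names by hashing. Hashing was used to compress sparse sets by Goldberg and Sipser \cite{gs}. Here, a vertex is named through one of its descendants.

\begin{lemma}\label{l:order}
Consider a forest on the assignments in which each tree lies within one level, every depth is less than $D$, and every vertex has at most $m$ children. Suppose an oracle supplies parents and children. From a random string of length polynomial in $n$, $d$ and $D$, we can define a total ordering such that:
\begin{enumerate}
\item[(a)] for every string, ranking and unranking take time polynomial in $n$, $d$, $D$ and $m$;
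\item[(b)] with probability at least $1-2^{-n}$, every parent precedes all its children.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the least power of two with $R\geq2ndD$. Put $t=ndR$ and $K=tR$. We count a vertex among its own descendants. It is \emph{heavy} if it has at least $K$ descendants, and \emph{light} otherwise.

Using the base ordering, cut level $k$ into $B_k=\lceil N_k/R\rceil$ blocks of $R$ consecutive assignments, numbered from 0. The last block may be shorter. If level $k$ contains a heavy vertex, then $N_k\geq R>d$. By (\ref{e:growth}), we then have $k\geq1$ and
\begin{equation}\label{e:room}
DB_k\leq 2DN_k/R\leq N_{k-1}.
\end{equation}

(Names) Let $s$ be least with $2^s\geq\max(d^n,R)$. The random string gives the $t$ coefficients of a polynomial $f$ of degree less than $t$ over $\mathbb F_{2^s}$. Its values at any $t$ distinct points are independent and uniform \cite{wc}. We identify field elements with $s$-bit integers. In block $b$ of each level, \emph{mark} the assignment with offset $f(b)\bmod R$, if there is one.

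For a heavy vertex $A$, list its first $K$ descendants in breadth-first order, taking children lexicographically. We say that $A$ is \emph{named} if this list contains a marked assignment. In that case, let $b(A)$ be the block of the first one.

The list does not depend on $f$, and it meets at least $t$ blocks. Choose one of its members in each of $t$ blocks. These are marked independently, each with probability $1/R$. Thus $A$ is unnamed with probability at most $(1-1/R)^t\leq e^{-nd}$. All heavy vertices are named, except with probability at most $d^ne^{-nd}\leq2^{-n}$.

(Heavy vertices) For a named vertex $A$ in level $k$, let $T(A)$ be the assignment whose position within level $k-1$ is
\[
\mathrm{depth}(A)\,B_k+b(A).
\]
This position exists by (\ref{e:room}). From $T(A)$ we can recover $k$, the depth of $A$ and the block $b(A)$. This block has one marked assignment, and $A$ is its ancestor at the known depth. Hence $T$ is injective. Given any assignment $A'$, we can attempt this decoding and check whether $T$ maps the result to $A'$. So we can also compute $T^{-1}(A')$, or find that it is undefined.

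As $T$ is injective and lowers the level by one, its edges partition the assignments into directed paths with at most $n$ vertices each. Some paths are single vertices. Close each path into a cycle by mapping its last vertex to its first. This gives a permutation $\pi$ that extends $T$. If $A$ is light, it is the last vertex of its path. The level of $\pi(A)$ is then at least that of $A$.

The \emph{provisional position} of $A$ is the position of $\pi(A)$ in the base ordering. Heavy vertices keep their provisional positions.

(Light vertices) A \emph{cluster} is the set of descendants of a light vertex that is either a root or the child of a heavy vertex. Clusters partition the light vertices, and each has fewer than $K$ members. For each cluster, collect the provisional positions of its members. Hand these back in increasing order to the same members, sorted by depth and then lexicographically. This completes the definition of the ordering. It is a bijection between assignments and positions for every $f$.

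(Correctness) Suppose all heavy vertices are named. Consider a parent and child in level $k$. If the child is heavy, so is the parent, and $T$ places them in order of depth. If only the parent is heavy, its position lies in level $k-1$ of the base ordering. Every position given to the child's cluster lies in level $k$ or later. If both are light, they belong to the same cluster, which is sorted by depth. In each case, the parent comes first.

(Complexity) We compute a depth by following fewer than $D$ parents. We test heaviness, find a name or list a cluster by breadth-first searches that stop after $K$ vertices. We evaluate $\pi$ and $\pi^{-1}$ by following one path of $T$. To rank $A$, we compute its provisional position if it is heavy, and sort its cluster otherwise. To unrank a position, we use $\pi^{-1}$ to find its provisional owner. If the owner is heavy, we return it. Otherwise, we sort its cluster and return the member that receives this position.\qed
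\end{proof}

Combining the two lemmas gives the main result.

\begin{proposition}\label{p:main}
Suppose we are given a generating set $\Pi$ of $\Sigma$, a word table of length $\ell$, and a canonizer as an oracle. We can draw at random the description of an ordering under which, with probability at least $1-2^{-n}$, the set $\Pi$ is complete and leaves exactly the canonical forms. Drawing the description, ranking and unranking all take time polynomial in $n$, $d$, $\ell$ and $|\Pi|$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:order} to the forest of Lemma~\ref{l:forest}, with $D=\nu(\ell+1)+1$ and $m=|\Pi|$. Suppose parents precede children. Each canonical form is then smallest in its class. Every other assignment $A$ has a smaller parent $\sigma(A)$ with $\sigma\in\Pi$, and so violates a constraint.\qed
\end{proof}

The probability refers to one draw working for all assignments at once. After an unlucky draw, the constraints are still sound.

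It remains to supply word tables. The following choice of a small strong generating set is standard; compare \cite{jerrum,seress}.

\begin{proposition}\label{p:all}
Given generators for any group $\Sigma$, we can in randomized polynomial time compute a set $\Pi\subseteq\Sigma$ and the description of a quasi-simple ordering, such that $\Pi$ is complete with probability at least $1-2^{-n}$. We have $|\Pi|\leq n+d-2$, and $|\Pi|\leq n-1$ for a group of variable symmetries. For solvable groups, the ordering can be taken to be simple.
\end{proposition}

\begin{proof}
Start with $\Pi$ empty and consider $i=\nu,\ldots,1$. While some generator of $\Sigma_{i-1}$ maps a point out of its orbit under $\langle\Pi\rangle$, add that generator to $\Pi$. Each addition merges orbits of points. There can be at most $n-1$ mergers among variables and $d-1$ among values.

At the end of stage $i$, the set $\Pi$ lies in $\Sigma_{i-1}$ and generates a group with the same orbits on points. As permutations have finite order, any point of an orbit can be reached from any other without inverses. Breadth-first search therefore gives the table entries for $i$, each of length less than $\nu$. Now apply Proposition~\ref{p:main} with the canonizers from Section~2.\qed
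\end{proof}

This is optimal up to a factor of two for variable symmetries. The group that swaps $n/2$ pairs of variables independently has a class on which it acts regularly. It therefore needs $n/2$ constraints under every ordering.

For transitive groups, if we do not insist on constructing the description, the obvious necessary condition on $\Pi$ is also sufficient.

\begin{proposition}\label{p:transitive}
Let $\Sigma$ be a group of variable symmetries that is transitive on the variables, and let $\Pi\subseteq\Sigma$. Then $\Pi$ is complete under some quasi-simple ordering with a description of quasipolynomial length iff $\langle\Pi\rangle$ has the same classes as $\Sigma$. The quasipolynomial bounds do not depend on $\Sigma$ or $\Pi$.
\end{proposition}

\begin{proof}
Necessity was noted in Section~2. Conversely, suppose the classes agree. Considering assignments with a single 1 and zeros elsewhere shows that $\langle\Pi\rangle$ is transitive. By discarding redundant generators, we may assume $|\Pi|\leq\log_2 n!$.

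Helfgott and Seress proved that, for any generating set of a transitive group of degree $n$, every element is a word of length at most $\exp(O(\log^4n\log\log n))$ without inverses \cite[Corollary~1.3]{hs}. Hence $\Pi$ has a word table of quasipolynomial length. Apply Proposition~\ref{p:main} to $\langle\Pi\rangle$, and include the table and a successful random string in the description.\qed
\end{proof}

\section{Breaking Matrix Symmetry}

We now turn to $p\times q$ matrices of 0/1 variables with interchangeable rows and columns. The full Lex-Leader method posts $p!\,q!-1$ nontrivial constraints. With a suitable ordering, we need two.

Canonical forms for these matrices and for graphs are polynomially equivalent. A matrix is a bipartite graph with its two sides coloured, and vertex colours can be encoded by the usual gadgets. Conversely, the canonical form of the incidence matrix of a graph describes a canonical copy of that graph. Moreover, finding isomorphisms and generators of automorphism groups reduces to testing graph isomorphism \cite{mathon}. A polynomial time canonical form for graphs would thus give a polynomial time canonizer for matrices.

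\begin{proposition}\label{p:two}
For $p,q\geq2$, there are two explicit row and column symmetries that are complete under a quasi-simple ordering. A suitable description can be drawn in polynomial time with probability at least $1-2^{-pq}$. If graphs have a polynomial time canonical form, the ordering can be taken to be simple. If $p\geq3$ and $q\geq2$, no single symmetry is complete under any ordering.
\end{proposition}

\begin{proof}
Let $\alpha$ be the row cycle $(1\,2\ldots p)$ if $p$ is odd, and $(2\,3\ldots p)$ if $p$ is even. Its order $a$ is odd. Define the column cycle $\beta$ likewise, and write $\tau=(1\,2)$. Take
\[
\sigma_1=(\alpha,\tau),\qquad \sigma_2=(\tau,\beta),
\]
where the first component acts on rows and the second on columns. Then $\sigma_1^a=(1,\tau)$ and $\sigma_1^{a+1}=(\alpha,1)$. Similarly, short powers of $\sigma_2$ give $(\tau,1)$ and $(1,\beta)$.

Conjugating $\tau$ by powers of $\alpha$ gives all adjacent row swaps if $p$ is odd, and all swaps with row 1 if $p$ is even. Any row permutation can be sorted by $O(p^2)$ such swaps. The same argument applies to columns. We can therefore write any symmetry as a word over $\{\sigma_1,\sigma_2\}$ in polynomial time. This gives a word table, and Proposition~\ref{p:main} applies.

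For the last claim, suppose the powers of one symmetry have the same classes as the whole group. They must act transitively on the matrices with a single 1, so the symmetry permutes the rows in one cycle. Take a matrix with one 1 in row 1, two 1s in row 2, and zeros elsewhere. The whole group can move these two rows to any of $p(p-1)$ ordered pairs of positions. Powers of the cycle reach only $p$ of them.\qed
\end{proof}

\section{Other Gray Codes}

Narodytska and Walsh proved that finding the smallest symmetric matrix is NP-hard under the reflected Gray code \cite{nw}. More generally, a \emph{Gray code} is any ordering of all 0/1 assignments in which consecutive assignments differ in one bit. We show that, for a suitable Gray code, this problem is no harder than canonization. Again we exploit the invariance of the number of ones to visit selected assignments early. This construction is deterministic.

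\subsection{Two Tools}

Write $|u|$ for the number of ones in $u$. Our first tool is the monotone Gray code of Savage and Winkler \cite{sw}. We recall their construction to check that it is simple.

\begin{lemma}\label{l:monotone}
There is a simple Gray code on $r\geq1$ bits in which $u$ precedes $v$ whenever $|u|\leq|v|-2$.
\end{lemma}

\begin{proof}
We partition the $r$-cube into paths $P_0,\ldots,P_{r-1}$. The path $P_j$ has $2\binom{r-1}{j}$ vertices, all of weight $j$ or $j+1$. It starts at a vertex $a_j$ of weight $j$ and ends at a vertex $b_j$ of weight $j+1$. Viewed as sets, the $a_j$ form a chain, and so do the $b_j$. For $r=1$, take $P_0=(0,1)$.

To pass to $r+1$, choose a permutation $\rho$ of the coordinates with $\rho(b_{j-1})=a_j$ for $1\leq j<r$. It can be read off from the two chains. The new path $j$ is $1\rho(P_{j-1})$ followed by $0P_j$, where a missing path is omitted. The two parts join along the edge from $1a_j$ to $0a_j$. The new starts are $0a_0,1\rho(a_0),\ldots,1\rho(a_{r-1})$. The new ends are $0b_0,\ldots,0b_{r-1},1\cdots1$. Both are chains, as required.

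List $P_0,P_1,\ldots$, reversing those with odd index. This is a Gray code with the stated property. The permutations $\rho$ are computed from the endpoints alone, and the path lengths are known. Ranking and unranking thus need one recursive call for each bit.\qed
\end{proof}

Our second tool is a theorem of Dvo\v{r}\'ak \cite{dvorak}. For $k\geq2$, any set of at most $2k-3$ edges of the $k$-cube that forms vertex-disjoint paths is contained in a Hamiltonian cycle.

\subsection{A Gray Code for Row and Column Symmetry}

\begin{proposition}\label{p:gray}
Given a canonical form $c$ for row and column symmetry as an oracle, there is a Gray code on the $p\times q$ 0/1 matrices for which ranking, unranking and finding the smallest member of a class all take deterministic polynomial time.
\end{proposition}

\begin{proof}
If $pq\leq64$, use any Gray code and exhaustive search. Otherwise, call the top left $\min(p,8)\times\min(q,8)$ block the \emph{window}. It has $k$ cells, where $8\leq k\leq64$. The other $r\geq1$ cells form the \emph{body}. We write a matrix as $(z,u)$, with window $z$ and body $u$.

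(Paths in the window) Let $e$ be the unit vector of cell $(1,1)$, and let $f$ be another unit vector in the window. A \emph{route} is a path of $k-3$ edges in the $k$-cube that starts at 0, keeps cell $(1,1)$ equal to 0, and avoids the vertex $f$.

For a route $Q$, let $L(Q)$ be $Q$ followed by the reverse of $Q+e$. This is a path from 0 to $e$ with $2k-4$ vertices. Adding the edges from $f$ to 0 and from $e$ to $e+f$ gives a path with $2k-3$ edges. By Dvo\v{r}\'ak's theorem, this path lies in a Hamiltonian cycle. Hence the vertices outside $L(Q)$ form a path $M(Q)$ from $f$ to $e+f$. As $k$ is bounded, all these paths can be fixed in a finite table.

Let $g_1,\ldots,g_{k-2}$ be the remaining unit vectors. The \emph{low route} consists of the first $k-3$ edges of
\[
0,\quad g_1,\quad g_1+g_2,\quad g_2,\quad g_2+g_3,\quad g_3,\quad\ldots
\]
For this route, every vertex of $L(Q)$ has weight at most 3.

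Call a window $z$ \emph{admissible} if $5\leq|z|\leq k-3$ and its cell $(1,1)$ is 0. There is then a route $Q_z$ through $z$. We set the ones of $z$ one at a time, not starting with $f$, and then set further cells other than $(1,1)$ until the weight is $k-3$.

(Designated matrices) We next choose representatives with distinct bodies. Define a partial function $\lambda$ from bodies to windows, identifying windows with integers modulo $2^k$. If the list of rows $9,\ldots,p$ has at least $2^k$ distinct rearrangements, let $\lambda(u)$ be its lexicographical rank among them, modulo $2^k$. Failing this, use columns $9,\ldots,q$ in the same way if they have at least $2^k$ rearrangements. Otherwise $\lambda(u)$ is undefined. An empty list has one rearrangement. Rearrangements can be ranked and unranked using multinomial coefficients.

Given a class, start from its canonical form. Suppose it has at least five ones and three zeros. By a fixed rule, permute rows and columns to bring five ones and three zeros into the window, with a zero in cell $(1,1)$. The result $(z,u)$ has an admissible window. Suppose also that $\lambda(u)$ is defined. Rearrange the rows or columns that define it so that their rank is $z$. This changes neither the window nor the choice between rows and columns. The result is the \emph{designated matrix} of the class. Every designated matrix $(z,u)$ satisfies $\lambda(u)=z$.

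If either supposition fails, the class has no designated matrix, but it has polynomial size. This is clear if there are at most four ones or at most two zeros. If $\lambda(u)$ is undefined, the whole matrix has at most $2^kp^8$ row rearrangements. Each of these has at most $2^kq^8$ column rearrangements.

(The code) For a body $u$, let $Q(u)=Q_{\lambda(u)}$ if $\lambda(u)$ is defined and $(\lambda(u),u)$ is designated. Otherwise let $Q(u)$ be the low route. We can compute $Q(u)$ with one call to $c$.

List the bodies as $u_0,\ldots,u_{2^r-1}$ using Lemma~\ref{l:monotone}. The code makes two sweeps. The first takes $i$ in increasing order and, with body $u_i$, runs the window along $L(Q(u_i))$. It goes from 0 to $e$ for even $i$, and from $e$ to 0 for odd $i$. This sweep ends with window 0. The second takes $i$ in decreasing order and runs the window along $M(Q(u_i))$. It goes from $f$ to $e+f$ for odd $i$, and from $e+f$ to $f$ for even $i$.

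Every matrix appears once, and each step changes one bit. Every body occupies exactly $2k-4$ positions in the first sweep and $2^k-2k+4$ in the second. Ranking and unranking therefore reduce to Lemma~\ref{l:monotone} and one evaluation of $Q(u)$.

(The smallest matrix) Let $A$ be given. If its class has no designated matrix, we list the class by searching over adjacent row and column swaps, and rank its members.

Otherwise, let $(z,u)$ be the designated matrix of the class, and let $(z',u')$ be its smallest member. The first appears in the first sweep, so the second does too. Suppose $u'$ is not the body of any designated matrix. Then $Q(u')$ is the low route, and $|z'|\leq3\leq|z|-2$. The two matrices have equally many ones, so $|u'|\geq|u|+2$. By Lemma~\ref{l:monotone}, $u$ precedes $u'$. This contradicts the minimality of $(z',u')$.

Thus the smallest member agrees outside the window with some designated matrix $B$, possibly from another class. Undoing the symmetry that maps $A$ to the smallest member shows that the class of $B$ contains a matrix within Hamming distance $k$ of $A$.

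We therefore enumerate the polynomially many matrices within distance $k$ of $A$. For each, we compute the designated matrix of its class, if there is one, and replace its window in all $2^k$ ways. We keep the results with canonical form $c(A)$, and return the one of least rank.\qed
\end{proof}

This identifies when a simple ordering can make the smallest matrix easy to find.

\begin{proposition}\label{p:equiv}
The following are equivalent for row and column symmetry on 0/1 matrices, where the orderings have no description beyond the dimensions $p$ and $q$:
\begin{enumerate}
\item[(a)] graphs have a polynomial time canonical form;
\item[(b)] for some simple Gray code, the smallest member of a class can be found in polynomial time;
\item[(c)] for some simple ordering, the smallest member of a class can be found in polynomial time.
\end{enumerate}
Without any assumption, there is a quasi-simple Gray code for which the smallest member of a class can be found in quasipolynomial time.
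\end{proposition}

\begin{proof}
Proposition~\ref{p:gray} shows that (a) implies (b), and (b) clearly implies (c). Under (c), taking the smallest member is a polynomial time canonical form for matrices. Applying it to incidence matrices gives (a). For the last claim, use Babai's canonical form \cite{b19} in Proposition~\ref{p:gray}.\qed
\end{proof}

In particular, the NP-hardness result for the reflected code cannot extend to all quasi-simple Gray codes, unless every problem in NP has a quasipolynomial time algorithm.

\section{Conclusions}

The choice of ordering can change the number of constraints needed for complete symmetry breaking from exponential to linear. For some abelian groups, every branching ordering needs exponentially many. For every group of variable symmetries, however, at most $n-1$ suffice under a randomly constructed quasi-simple ordering, which can be made simple for solvable groups. Row and column symmetry needs just two under a quasi-simple ordering. We also showed that the conjecture of Narodytska and Walsh, read as excluding polynomial time, is equivalent to the non-existence of a polynomial time canonical form for graphs.

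We have not settled the reading of that conjecture that asserts NP-hardness for every simple ordering. Nor do we know whether the random string in Proposition~\ref{p:main} can be removed. Our bounds concern checking constraints on complete assignments, and the polynomials involved are large. It remains to find orderings that make generators complete and can also be propagated efficiently.

\begin{thebibliography}{99}

\bibitem{asm}
Aloul, F.A., Sakallah, K.A., Markov, I.L.: Efficient symmetry breaking for Boolean satisfiability. In: IJCAI (2003)

\bibitem{abr}
Anders, M., Brenner, S., Rattan, G.: The complexity of symmetry breaking beyond lex-leader. In: CP (2024). arXiv:2407.04419

\bibitem{b16}
Babai, L.: Graph isomorphism in quasipolynomial time. In: STOC (2016)

\bibitem{b19}
Babai, L.: Canonical form for graphs in quasipolynomial time: preliminary report. In: STOC (2019)

\bibitem{bl}
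Babai, L., Luks, E.M.: Canonical labeling of graphs. In: STOC (1983)

\bibitem{cglr}
Crawford, J., Ginsberg, M., Luks, E., Roy, A.: Symmetry-breaking predicates for search problems. In: KR (1996)

\bibitem{dvorak}
Dvo\v{r}\'ak, T.: Hamiltonian cycles with prescribed edges in hypercubes. SIAM J. Discrete Math. 19 (2005)

\bibitem{flener}
Flener, P., Frisch, A., Hnich, B., Kiziltan, Z., Miguel, I., Pearson, J., Walsh, T.: Breaking row and column symmetries in matrix models. In: CP (2002)

\bibitem{gs}
Goldberg, A.V., Sipser, M.: Compression and ranking. SIAM J. Comput. 20 (1991)

\bibitem{hs}
Helfgott, H.A., Seress, \'A.: On the diameter of permutation groups. Ann. of Math. 179 (2014). arXiv:1109.3550

\bibitem{jerrum}
Jerrum, M.: A compact representation for permutation groups. J. Algorithms 7 (1986)

\bibitem{knw}
Katsirelos, G., Narodytska, N., Walsh, T.: Breaking generator symmetry. arXiv:0909.5099 (2009)

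\bibitem{luks}
Luks, E.M.: Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. Syst. Sci. 25 (1982)

\bibitem{lr}
Luks, E.M., Roy, A.: The complexity of symmetry-breaking formulas. Ann. Math. Artif. Intell. 41 (2004)

\bibitem{mathon}
Mathon, R.: A note on the graph isomorphism counting problem. Inf. Process. Lett. 8 (1979)

\bibitem{nw}
Narodytska, N., Walsh, T.: Breaking symmetry with different orderings. In: CP (2013). arXiv:1306.5053

\bibitem{sw}
Savage, C.D., Winkler, P.: Monotone Gray codes and the middle levels problem. J. Combin. Theory Ser. A 70 (1995)

\bibitem{seress}
Seress, \'A.: Permutation Group Algorithms. Cambridge University Press (2003)

\bibitem{wc}
Wegman, M.N., Carter, J.L.: New hash functions and their use in authentication and set equality. J. Comput. Syst. Sci. 22 (1981)

\end{thebibliography}

\end{document}
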